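# Sharp Newton orders for Lipschitz superposition operators at solutions of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence order of semismooth Newton methods in function spaces is usually derived from the semismoothness of the function $\psi:\mathbb R^m\to\mathbb R$ that generates the superposition operator. We ask which order remains if $\psi$ is only Lipschitz continuous. Suppose that the solution $\bar u:\Omega\subset\mathbb R^n\to\mathbb R^m$, $m\le n$, has type $k$, which roughly means that its Jacobian minors have no common zero of order $k$. We prove that the linearization error then has order $1+1/k$ in a negative Sobolev norm, uniformly over all $\psi$ with a given Lipschitz constant. Two sharp results for Dirichlet problems on smooth domains follow. For $-\Delta u+\psi(u)=f$ with nondecreasing $\psi$, locally constant boundary values, and $f\in C^{1,\alpha}$ without critical points, Newton's method converges locally with q-order $4/3$. For $-\Delta y+\psi(\nabla y)=f$ with Lipschitz $f$, it converges locally to a solution with nonsingular Hessian with r-order at least $(1+\sqrt5)/2$. Both orders are attained in one-dimensional examples, the second for a continuously differentiable $\psi$.

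**Key words.** Newton's method, superposition operators, Lipschitz functions, order of convergence, sublevel set estimates, Hamilton–Jacobi equations

**AMS subject classifications.** 49M15, 47H30, 49J52, 65J15, 35J61

## 1. Introduction

Semismooth Newton methods in function spaces were developed by Ulbrich [15], by Chen, Nashed, and Qi [7], and by Hintermüller, Ito, and Kunisch [11]. The central object of [15] is the superposition operator $\Psi(u)(x)=\psi(u(x))$, composed with a smooth operator. Fast convergence rests on the smallness of the residual

$$R=\psi(\bar u+e)-\psi(\bar u)-d\cdot e,\tag{1.1}$$

where $d$ is a measurable selection of Clarke's generalized gradient $\partial\psi(\bar u+e)$. If $\psi$ is Lipschitz and semismooth of positive order, and if $\bar u$ satisfies a measure condition, then $\|R\|_{L^r}=O(\|e\|_{L^q}^{1+\beta})$ for $r<q$ [15, Thm. 5.2]. The exponent $\beta$ obtained there is smaller than the order of $\psi$. Thus the operator inherits its semismoothness from $\psi$, with some loss.

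We ask whether anything has to be inherited: *what is the order of Newton's method if $\psi$ is merely Lipschitz?* In finite dimensions there is none, and Kummer [13] showed that even local convergence can fail. Lebesgue norms do not give an order that is uniform in $\psi$ either. For $\bar u(x)=x$, $e\equiv\varepsilon$, and $\psi(t)=\varepsilon\sin(t/\varepsilon)$, the $L^1$-norm of $R$ is comparable to $\varepsilon$.

This residual oscillates, however, and an elliptic solution operator damps oscillations. Our main estimate, Theorem 4.1, shows that such cancellation is forced by the geometry of $\bar u$. If $m\le n<p$ and $\bar u$ has type $k$ in the sense of Definition 3.4, then

$$\|R\|_{W^{-1,p}}\le C\operatorname{Lip}(\psi)\,\|e\|_{L^\infty}\|e\|_{W^{1,p}}^{1/k},\tag{1.2}$$

with $C$ independent of $\psi$. The selection $d$ must be the classical gradient on the set where $\bar u+e$ has full rank. This is automatic for semismooth $\psi$. We draw three conclusions.

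- Consider $-\Delta u+\psi(u)=f$ with $\psi$ nondecreasing. At a solution of type $k$, the local q-order is $1+1/k$. The function $\max\{0,t\}$ attains this order, so the worst Lipschitz nonlinearity is no worse than a single kink.
- For the same equation, the hypothesis on the solution can be replaced by one on the data. Let the boundary values be locally constant, let $f\in C^{1,\alpha}(\bar\Omega)$ have no critical points, and normalize $\psi(0)=0$. Then the q-order is at least $4/3$, and the radius of convergence depends on $\psi$ only through its Lipschitz constant. The number $4/3$ is optimal.
- For $-\Delta y+\psi(\nabla y)=f$ with Lipschitz $f$, the local r-order at a solution with nonsingular Hessian is at least the golden ratio. This is optimal too. There is a $\psi\in C^1(\mathbb R)$ for which the classical Newton method, with exact derivatives, has precisely the order of the secant method.

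The closest results on orders concern more special functions $\psi$. Schiela [14] sharpened the orders of [15], and Hinze and Vierling [12] discuss orders for the projection onto an interval. For smooth Hamiltonians, local quadratic convergence for viscous Hamilton–Jacobi equations is proved in [10]. Generalized differentials of Lipschitz superposition operators are used in [2] to study approximation errors.

The observation that transversality can compensate for roughness has several precedents. Brokate and Colonius [4] differentiated compositions with a rough outer function along strictly monotone inner functions. D. and G. Wachsmuth [16] proved that the signum function is continuously differentiable into the dual of a Sobolev space at functions with a regular zero set, and they derived a superlinearly convergent Newton method. Related averaging effects appear in regularization by noise [6] and in estimates for the distributions of polynomials [3]. Our proof of (1.2) uses the splitting behind van der Corput's lemma [5], the divergence structure of Jacobians, and Lipschitz truncation [1]. We know of no earlier convergence order that is uniform over Lipschitz functions.

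Section 2 collects tools, and Section 3 introduces the differential and the notion of type. Section 4 proves (1.2). Section 5 analyzes Newton's method, and Section 6 applies the analysis to elliptic equations. Section 7 contains the examples that establish sharpness.

**Notations.** Throughout, $\Omega\subset\mathbb R^n$ is a bounded domain with smooth boundary, $\mu$ is Lebesgue measure, $\alpha\in(0,1)$, and $p\in[2,\infty)$ satisfies $p>n$. The norms of $L^s(\Omega)$ and $W^{l,s}(\Omega)$ are $\|\cdot\|_s$ and $\|\cdot\|_{l,s}$. With $s'$ the conjugate exponent, we set

$$\|v\|_{-1,s}=\sup\Big\{\int_\Omega v\varphi\,dx:\ \varphi\in C^\infty(\bar\Omega),\ \|\varphi\|_{1,s'}\le1\Big\},\qquad 1<s\le\infty .$$

This dominates the usual $W^{-1,s}$-norm. The $m\times m$ minors of $Du$ are denoted by $J_I(u)$. A sequence converges with r-order at least $\vartheta$ if its errors are $O(\exp(-t^j))$ for every $t\in(1,\vartheta)$.

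## 2. Tools from real analysis

Since $p>n$, we have $W^{1,p}\subset L^\infty$ and $W^{1,1}\subset L^{p'}$. Hence $\|a\zeta\|_{1,1}\le C\|a\|_{1,p}\|\zeta\|_{1,1}$, and for $v\in L^p$,

$$\|v\|_{-1,p}\le C\|v\|_{-1,\infty}\le C\|v\|_p,\qquad \|av\|_{-1,\infty}\le C\|a\|_{1,p}\|v\|_{-1,\infty}.\tag{2.1}$$

We use the following known facts.

**LEMMA 2.1** (Lipschitz truncation [1], [8, §6.6]). *For $e\in W^{1,p}(\Omega)^m$ and $t>0$ there is a Lipschitz function $\tilde e$ with*

$$\|D\tilde e\|_\infty\le Ct,\qquad \|\tilde e\|_\infty\le\|e\|_\infty,\qquad \mu(\{\tilde e\ne e\})\le Ct^{-p}\|e\|_{1,p}^p .$$

The middle bound is obtained by composing with the projection onto a ball. Applying the coarea formula [8, §3.4] to these truncations gives the next statement.

**LEMMA 2.2.** *If $u\in W^{1,p}(\Omega)^m$, $m\le n$, and $Z\subset\mathbb R^m$ is a null set, then $\{x: u(x)\in Z,\ \operatorname{rank}Du(x)=m\}$ is a null set.*

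**LEMMA 2.3** (Sublevel sets [5]). *If $z$ is of class $C^l$, $l\ge1$, on an interval and $|z^{(l)}|\ge c>0$, then $\{|z|<\eta\}$ has length at most $C_l(\eta/c)^{1/l}$.*

## 3. Assumptions and the generalized differential

The following assumption is in force for the rest of the paper.

**ASSUMPTION 3.1.** The function $\psi:\mathbb R^m\to\mathbb R$ is Lipschitz continuous with constant $L$, and $m\le n$.

**DEFINITION 3.2.** For $u\in W^{1,p}(\Omega)^m$, let $\mathcal D(u)$ be the set of measurable selections $d$ of $\partial\psi(u)$ such that $d=\nabla\psi(u)$ a.e. on $\{\operatorname{rank}Du=m\}$.

By Rademacher's theorem and Lemma 2.2, $\nabla\psi(u)$ exists a.e. on that set. Any measurable selection can be modified there, so $\mathcal D(u)\neq\emptyset$. Every $d\in\mathcal D(u)$ satisfies $|d|\le L$.

**REMARK 3.3.** If $\psi$ is semismooth, then $\mathcal D(u)$ contains all measurable selections, and we recover the differential $\partial_s\Psi$ of [15]. Indeed, for any point $z$ and coordinate vector $v$, the diameter of $\partial\psi(z+tv)\cdot v$ tends to zero as $0\neq t\to0$. On each line parallel to $v$, this diameter is therefore positive at only countably many points. By Fubini's theorem, $\partial\psi=\{\nabla\psi\}$ a.e., and Lemma 2.2 applies.

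**DEFINITION 3.4.** A function $\bar u\in W^{2,p}(\Omega)^m$ has *type $k\ge1$* if there are finitely many functions

$$z_i=\sum_I a_{iI}J_I(\bar u)\in C^{k-1,\alpha}(\bar\Omega),\qquad a_{iI}\in W^{1,p}(\Omega),$$

and a constant $\Lambda$ such that

$$\sum_i\sum_{l=0}^{k-1}|D^lz_i|\ge1/\Lambda\quad\text{on }\bar\Omega .$$

We take $\Lambda$ so large that it also bounds the number of the $z_i$ and the norms of $\bar u$, $a_{iI}$, and $z_i$ in the indicated spaces.

A smooth scalar function has type $k$ if at each point of $\bar\Omega$ one of its derivatives of order $1,\dots,k$ is nonzero. The coefficients $a_{iI}$ allow us to treat solutions that are not $k$ times continuously differentiable.

## 4. An order of semismoothness that is uniform in $\psi$

**THEOREM 4.1.** *Suppose that one of the following conditions holds.*

(a) *The function $\bar u$ has type $k$ with constant $\Lambda$, and $\beta=1/k$.*

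(b) *We have $n\ge2$ and $\|\bar u\|_{2,\infty}\le\Lambda$. For some $\gamma\in(0,n]$, the vector $z=(J_I(\bar u))_I$ satisfies $\mu(\{|z|<\eta\})\le\Lambda\eta^\gamma$ for all $\eta>0$. Further, $\beta=\frac\gamma2\big(\frac1n+\frac1p\big)$.*

*Then, for all $e\in W^{1,p}(\Omega)^m$ and $d\in\mathcal D(\bar u+e)$, the residual (1.1) satisfies*

$$\|R\|_{-1,p}\le CL\,\|e\|_\infty\|e\|_{1,p}^{\beta}.\tag{4.1}$$

*The constant depends only on $\Omega,m,p,\alpha,\Lambda$, and on $k$ or $\gamma$.*

Condition (b) is a counterpart of the measure condition (5.3) in [15]. It restricts the set where $\bar u$ is nearly critical and does not refer to $\psi$.

### 4.1. Proof of Theorem 4.1

We repeatedly use the bound $|R|\le2L|e|$. The main step is to show that multiplication by a minor makes the residual quadratic.

**LEMMA 4.2.** *Let $\|\bar u\|_{2,p}\le\Lambda$, and let $J=J_I$ be a minor. There is a constant $C=C(\Omega,m,p,\Lambda)$ such that, for all $e\in W^{1,p}(\Omega)^m$ and $d\in\mathcal D(\bar u+e)$,*

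$$\|R\,J(\bar u)\|_{-1,\infty}\le CL\|e\|_\infty\|e\|_{1,p}.\tag{4.2}$$

*Proof. Step 1: $\psi$ is smooth and $\|De\|_\infty$ is bounded by a fixed constant.* Put $u_t=\bar u+te$ and $g_l=\partial_l\psi$. Let $A^t$ be the cofactor matrix of the submatrix of $Du_t$ that defines $J$. If $\bar u$ and $e$ are smooth, then

$$\sum_{i\in I}\partial_iA^t_{ji}=0,\qquad \sum_{i\in I}A^t_{ji}\,\partial_i(u_t)_r=\delta_{jr}J(u_t).$$

The first relation is Piola's identity. Together they give

$$\frac{\partial}{\partial t}\big(g_l(u_t)J(u_t)\big)=\sum_{i\in I}\partial_i\Big(g_l(u_t)\sum_jA^t_{ji}e_j\Big).$$

The vector field on the right is bounded by $CL\|e\|_\infty$. Integration by parts and the trace inequality in $W^{1,1}$ yield, for $0\le t\le1$ and $w\in W^{1,1}(\Omega)$,

$$\Big|\int_\Omega\big(g_l(u_t)J(u_t)-g_l(u_1)J(u_1)\big)w\,dx\Big|\le CL\|e\|_\infty\|w\|_{1,1}.\tag{4.3}$$

This remains true for Lipschitz $\bar u$ and $e$, since their mollified extensions converge uniformly and have bounded, a.e. convergent gradients.

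Take $w=e_l\zeta$ with $\|\zeta\|_{1,1}\le1$, so that $\|w\|_{1,1}\le C\|e\|_{1,p}$. We have $|J(u_t)-J(\bar u)|\le C|De|$. Replacing both minors in (4.3) by $J(\bar u)$ therefore changes the integral by at most $CL\|e\|_\infty\|De\|_p\|\zeta\|_{p'}$. Now (4.2) follows from

$$R=\sum_l\int_0^1\big(g_l(u_t)-g_l(u_1)\big)e_l\,dt .$$

*Step 2: $\psi$ is smooth and $e$ is arbitrary.* Let $\tilde e$ be given by Lemma 2.1 with $t=1$, and let $\tilde R$ be its residual. Since $D\tilde e=De$ a.e. on $\{\tilde e=e\}$, we have $\|\tilde e\|_{1,p}\le C\|e\|_{1,p}$. Moreover,

$$\|R-\tilde R\|_p\le4L\|e\|_\infty\,\mu(\{\tilde e\ne e\})^{1/p}\le CL\|e\|_\infty\|e\|_{1,p}.$$

Step 1 and (2.1) give (4.2).

*Step 3: $\psi$ is Lipschitz.* Put $u=\bar u+e$, and let $R^\varepsilon$ be the residual of a mollification $\psi^\varepsilon$, formed with $\nabla\psi^\varepsilon(u)$. Since $\nabla\psi^\varepsilon\to\nabla\psi$ a.e., Lemma 2.2 shows that $R^\varepsilon\to R$ boundedly a.e. on $\{J(u)\ne0\}$.

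On $\{J(u)=0\}$ we have $|J(\bar u)|\le C|De|$. This follows from the local Lipschitz continuity of the determinant where $|De|\le1$, and from the boundedness of $J(\bar u)$ elsewhere. Consequently,

$$\limsup_{\varepsilon\to0}\|(R-R^\varepsilon)J(\bar u)\|_p\le CL\|e\|_\infty\|De\|_p .$$

Step 2 and (2.1) complete the proof. □

*Proof of Theorem 4.1.* Put $\delta=\|e\|_{1,p}$. Because $|R|\le2L|e|$, we may assume $0<\delta\le1$.

(a) By Lemma 4.2 and (2.1),

$$\|Rz_i\|_{-1,\infty}\le CL\|e\|_\infty\delta .\tag{4.4}$$

If $k=1$, write $R=\sum_i(Rz_i)\,z_i/|z|^2$ with $z=(z_i)_i$. The factors $z_i/|z|^2$ are bounded in $W^{1,p}$, so (2.1) proves the claim.

Let $k\ge2$, and extend the $z_i$ boundedly to $C^{k-1,\alpha}(\mathbb R^n)$. For $x_0\in\bar\Omega$, choose $z=z_i$ and $l\le k-1$ with $|D^lz(x_0)|\ge c$. There is an orthonormal basis $v_1,\dots,v_n$ with $|\partial_{v_j}^lz(x_0)|\ge c'$ for all $j$. Indeed, a nonzero homogeneous polynomial is nonzero at every vector of almost every orthonormal basis. The constant $c'$ is uniform by compactness of the set of normalized polynomials of degree $l$. By Hölder continuity, these bounds persist with $c'/2$ on a cube $W$ of fixed size, centered at $x_0$ and with edges parallel to the $v_j$.

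For $0<\eta\le1$, put $\theta(t)=t/\max\{t^2,\eta^2\}$. On each segment $\ell\subset W$ parallel to an edge $v_j$,

$$\int_\ell\mathbf 1_{\{|z|<\eta\}}\le C\eta^{1/(k-1)},\qquad \int_\ell|\partial_{v_j}\theta(z)|\le C/\eta .\tag{4.5}$$

For $l=0$ both bounds are immediate. For $l\ge1$, the first is Lemma 2.3. The second holds because $\theta$ has total variation $4/\eta$ and, by Rolle's theorem, $z$ has at most $l$ intervals of monotonicity on $\ell$.

Let $\|\varphi\|_{1,1}\le1$. After extending $\varphi$ and using a partition of unity, it suffices to treat $\varphi$ compactly supported in one such cube. On each full segment, $\sup_\ell|\varphi|\le\int_\ell|\partial_{v_j}\varphi|$. Fubini's theorem and (4.5) thus give

$$\int_{\{|z|<\eta\}}|\varphi|\,dx\le C\eta^{1/(k-1)},\qquad\|\theta(z)\varphi\|_{1,1}\le C/\eta .$$

Split $\varphi=(1-z\theta(z))\varphi+z\theta(z)\varphi$, and note that $0\le1-z\theta(z)\le\mathbf 1_{\{|z|<\eta\}}$. By (4.4),

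$$\Big|\int_\Omega R\varphi\,dx\Big|\le CL\|e\|_\infty\big(\eta^{1/(k-1)}+\delta/\eta\big).$$

The choice $\eta=\delta^{(k-1)/k}$ proves (4.1), even for the norm $\|\cdot\|_{-1,\infty}$.

(b) Define $s>1$ by $1/s=1/n+1/p$, so that $W^{1,p'}\subset L^{s'}$. For $0<\eta\le1$, put $\xi=z/\max\{|z|^2,\eta^2\}$. The measure condition and a dyadic decomposition give

$$\|\max\{|z|,\eta\}^{-1}\|_t\le C\eta^{\gamma/t-1}\qquad(t>\gamma).$$

The function $z$ is Lipschitz, both $p$ and $2s$ exceed $n$, and $\gamma\le n$. Hence

$$\|\xi\|_p+\|D\xi\|_s\le C\big(\eta^{\gamma/p-1}+\eta^{\gamma/s-2}\big)\le C\eta^{\gamma/s-2}.$$

For $\|\varphi\|_{1,p'}\le1$, Hölder's inequality now yields $\|\xi\varphi\|_{1,1}\le C\eta^{\gamma/s-2}$ and $\int_{\{|z|<\eta\}}|\varphi|\le C\eta^{\gamma/s}$. We split $\varphi=(1-z\cdot\xi)\varphi+z\cdot\xi\varphi$ and apply Lemma 4.2 to obtain

$$\|R\|_{-1,p}\le CL\|e\|_\infty\,\eta^{\gamma/s}(1+\delta/\eta^2).$$

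Choose $\eta=\delta^{1/2}$. □

## 5. Newton's method

Let $\bar u$ solve

$$u+K\psi(u)=b,\tag{5.1}$$

where $b\in W^{1,p}(\Omega)^m$ and $K:L^p(\Omega)\to W^{1,p}(\Omega)^m$ is linear.

**ASSUMPTION 5.1.** There is a constant $\Gamma$ with the following properties.

(a) $\|Kv\|_{1,p}\le\Gamma\|v\|_p$ and $\|Kv\|_p\le\Gamma\|v\|_{-1,p}$ for all $v\in L^p$.

(b) For all $u\in W^{1,p}(\Omega)^m$ and $d\in\mathcal D(u)$, the operator $M_d:v\mapsto v+K(d\cdot v)$ is invertible on $L^p(\Omega)^m$, and $\|M_d^{-1}\|\le\Gamma$.

Part (a) says that $K$ gains one derivative. A gain of two derivatives is expressed by

$$\|Kv\|_{1,p}\le\Gamma\|v\|_{-1,p}.\tag{5.2}$$

**ALGORITHM 5.2.** Given $u_0\in W^{1,p}(\Omega)^m$, for $j=0,1,\dots$ choose $d_j\in\mathcal D(u_j)$ and solve

$$u_{j+1}+K\big(\psi(u_j)+d_j\cdot(u_{j+1}-u_j)\big)=b .$$

Under Assumption 5.1, all iterates exist and belong to $W^{1,p}$. The algorithm smooths neither $\psi$ nor the iterates. From now on, $e_j=u_j-\bar u$, and $R_j$ is the residual formed with $e_j$ and $d_j$.

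**THEOREM 5.3.** *Let Assumption 5.1 hold, and let $\bar u$ and $\beta$ be as in Theorem 4.1.*

(a) *If (5.2) holds, then $\|e_{j+1}\|_{1,p}\le C\|e_j\|_{1,p}^{1+\beta}$ for all $j$.*

(b) *Without (5.2), there is $\delta_0>0$ such that $\|e_0\|_{1,p}\le\delta_0$ implies*

$$\|e_{j+1}\|_{1,p}\le C\,2^{-\vartheta^j},\qquad\text{where }\vartheta>1,\quad \vartheta^2=\vartheta+\beta(1-n/p).$$

*The constants $C$ and $\delta_0$ depend only on $L$, $\Gamma$, and the quantities listed in Theorem 4.1.*

*Proof.* Subtracting (5.1) from the Newton equation gives

$$e_{j+1}+K(d_j\cdot e_{j+1})=-KR_j .$$

Assumption 5.1(b), followed by 5.1(a), yields

$$\|e_{j+1}\|_p\le\Gamma\|KR_j\|_p,\qquad\|e_{j+1}\|_{1,p}\le C\|KR_j\|_{1,p}.$$

Together with (5.2) and (4.1), this proves (a).

For (b), set $s_j=\|e_j\|_\infty$ and $\beta'=\beta(1-n/p)$. The same two inequalities give

$$\|e_{j+1}\|_p\le Cs_j\|e_j\|_{1,p}^\beta,\qquad\|e_{j+1}\|_{1,p}\le Cs_j .\tag{5.3}$$

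By the Gagliardo–Nirenberg inequality $\|v\|_\infty\le C\|v\|_p^{1-n/p}\|v\|_{1,p}^{n/p}$, we obtain

$$s_{j+1}\le C_1s_js_{j-1}^{\beta'}\qquad(j\ge1).$$

Thus $t_j=C_1^{1/\beta'}s_j$ satisfies $t_{j+1}\le t_jt_{j-1}^{\beta'}$. For small $\delta_0$, (5.3) ensures $t_0\le2^{-1}$ and $t_1\le2^{-\vartheta}$. Induction gives $t_j\le2^{-\vartheta^j}$, and (5.3) proves the claim. □

## 6. Applications to elliptic equations

Let $S$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions. We use the standard $L^s$ and Schauder theory for the Dirichlet and Neumann problems; see, e.g., [9]. The operator $S$ maps $W^{-1,p}$ into $W^{1,p}_0$ and $L^p$ into $W^{2,p}$. Hence $S$ and $S^2$ satisfy Assumption 5.1(a) and (5.2), while $\nabla S$ satisfies Assumption 5.1(a).

**LEMMA 6.1.** *Assumption 5.1(b) holds, with a constant depending only on $\Omega,p,L$, in each of the following cases:*

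(a) *$m=1$, $\psi$ is nondecreasing, and $K=S$ or $K=S^2$;*

(b) *$m=n$ and $K=\nabla S$.*

*Proof.* (a) Here $0\le d\le L$. Let $v+w=h$ with $w=K(dv)$. Testing with $dv$ and using that $K$ is positive semidefinite gives $\int dv^2\le\int dhv$. Therefore $\|dv\|_2\le L\|h\|_2$ and $\|w\|_2\le C\|h\|_2$. Furthermore,

$$\|w\|_\infty\le C\|v\|_p\le C\big(\|h\|_p+\|w\|_2^{2/p}\|w\|_\infty^{1-2/p}\big).$$

Young's inequality gives $\|v\|_p\le C\|h\|_p$. Since $K$ is compact on $L^p$, the Fredholm alternative applies.

(b) The equation $M_dv=h$ is equivalent to $v=h-\nabla w$, where $w\in W^{2,p}\cap W^{1,p}_0$ solves $-\Delta w+d\cdot\nabla w=d\cdot h$. For any measurable $d$ with $|d|\le L$, this problem has a unique solution, and $\|w\|_{2,p}\le C(\Omega,p,L)\|h\|_p$ [9, Thms. 9.1, 9.13, 9.15]. □

**REMARK 6.2.** The case $K=S^2$ covers the control problem

$$\min_w\ \tfrac12\|Sw-y_d\|_2^2+\int_\Omega\big(\tfrac\lambda2w^2+c(w)\big)\,dx$$

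with $\lambda>0$ and any proper, closed, convex $c$. Its adjoint state solves (5.1) with $\psi=(\lambda\,\mathrm{id}+\partial c)^{-1}$ and $b=Sy_d$. If the adjoint state has type $k$, the local q-order is at least $1+1/k$.

### 6.1. Semilinear equations

Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing with $\psi(0)=0$, and consider

$$-\Delta u+\psi(u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .\tag{6.1}$$

This is (5.1) with $K=S$, and it has a unique solution $\bar u$ by monotonicity.

**THEOREM 6.3.** *Let $g$ be locally constant, and let $f\in C^{1,\alpha}(\bar\Omega)$ satisfy $\nabla f\ne0$ on $\bar\Omega$. There is $C=C(\Omega,p,f,g,L)$ such that, for every nondecreasing $L$-Lipschitz $\psi$ with $\psi(0)=0$ and every $u_0\in W^{1,p}(\Omega)$, the Newton iterates for (6.1) satisfy*

$$\|u_{j+1}-\bar u\|_{1,p}\le C\|u_j-\bar u\|_{1,p}^{4/3}.$$

*Proof.* By Theorem 5.3(a) and Lemma 6.1, it suffices to show that $\bar u$ has type $3$ with a uniform constant. All bounds below depend on $\psi$ only through $L$.

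Since $\psi(\bar u)=c\bar u$ with $0\le c\le L$, the maximum principle bounds $\|\bar u\|_\infty$. Elliptic regularity then bounds $\bar u$ in $W^{2,s}$, hence $\psi(\bar u)$ in $W^{1,\infty}$, and hence $\bar u$ in $W^{3,s}$ for all $s<\infty$. In particular, $\bar u$ is bounded in $C^{2,\alpha}(\bar\Omega)$. The chain rule gives

$$\nabla\Delta\bar u=V\nabla\bar u-\nabla f,\qquad 0\le V\le L .$$

The coefficient $V$ is only measurable. We shall remove it by an integrating factor.

Let $\rho$ be a smooth function that equals the signed distance near $\partial\Omega$. Put $X_0=\nabla\rho$ and $X_i=E_i-(E_i\cdot X_0)X_0$, where $E_1,\dots,E_n$ are the coordinate vectors. The fields $X_0,\dots,X_n$ span $\mathbb R^n$ at each point. On $\partial\Omega$, the field $X_0$ is a unit normal $\nu$ and the others are tangential. The functions $w_i=X_i\cdot\nabla\bar u$ satisfy

$$\Delta w_i=Vw_i-X_i\cdot\nabla f+B_i,\qquad B_i=2DX_i:D^2\bar u+\Delta X_i\cdot\nabla\bar u .$$

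Because $g$ is locally constant, we have on $\partial\Omega$

$$w_i=0\quad(i\ge1),\qquad \partial_\nu w_0=D^2\bar u(\nu,\nu)=\psi(g)-f-(\Delta\rho)w_0 .$$

The last expression is bounded in $C^{1,\alpha}(\partial\Omega)$.

Let $h_i$ solve $\Delta h_i-h_i=V$, with the boundary conditions $\partial_\nu h_0=0$ and $h_i=0$ for $i\ge1$. These functions are bounded in $W^{2,s}$ for all $s<\infty$. For $z_i=\exp(-h_i)w_i$, the terms containing $V$ cancel:

$$\Delta z_i=\exp(-h_i)\big(-X_i\cdot\nabla f+B_i-2\nabla h_i\cdot\nabla w_i+(|\nabla h_i|^2-h_i)w_i\big).\tag{6.2}$$

The right-hand side is bounded in $C^\alpha(\bar\Omega)$. On the boundary, $z_i=0$ for $i\ge1$, and $\partial_\nu z_0=\exp(-h_0)\partial_\nu w_0$ is bounded in $C^{1,\alpha}$. Schauder theory therefore bounds every $z_i$ in $C^{2,\alpha}(\bar\Omega)$.

Finally, the spanning property gives the pointwise estimate

$$|\nabla\bar u|+|D^2\bar u|\le C\sum_i\big(|z_i|+|\nabla z_i|\big).$$

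Inserting it in (6.2), we obtain

$$|\nabla f|\le C\sum_i\big(|z_i|+|\nabla z_i|+|D^2z_i|\big).$$

Since $\min_{\bar\Omega}|\nabla f|>0$, Definition 3.4 holds with $k=3$. □

**REMARK 6.4.** The iteration $(L-\Delta)u_{j+1}=f+Lu_j-\psi(u_j)$, with boundary values $g$, contracts in $L^\infty$ with the factor $\|L(L-\Delta)^{-1}1\|_\infty<1$. It also satisfies $\|e_{j+1}\|_{1,p}\le C\|e_j\|_\infty$. Started at zero, it thus reaches the convergence ball of Theorem 6.3 after a fixed number of steps. Continuing with Newton's method gives accuracy $\varepsilon$ after $\log_{4/3}\log(1/\varepsilon)+O(1)$ linear solves, uniformly over the functions $\psi$ in that theorem.

For typical positive data the order is better.

**THEOREM 6.5.** *Let $n\ge2$ and $g=0$, and fix $\psi$ as in (6.1). For $f$ in an open dense subset of $\{f\in C^\alpha(\bar\Omega):\min f>0\}$, Newton's method converges locally in $W^{1,p}$ with q-order $\frac32+\frac n{2p}$, for every $p\in(n,\infty)$.*

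This order tends to $2$ as $p\downarrow n$.

*Proof.* We have $\bar u\in C^{2,\alpha}(\bar\Omega)$, and Hopf's lemma excludes critical points on $\partial\Omega$. If all critical points are nondegenerate, then Theorem 4.1(b) holds with $\gamma=n$, and Theorem 5.3(a) gives the stated order.

The map $f\mapsto\bar u$ is continuous into $L^\infty$ and locally bounded in $C^{2,\alpha}$. It is therefore continuous into $C^2$, so nondegeneracy is an open condition.

For density, choose $\chi\in C_c^\infty(\Omega)$ equal to one near the critical set, and put $u_a=\bar u+\chi\,a\cdot x$. By Sard's theorem for $\nabla\bar u$, all critical points of $u_a$ are nondegenerate for almost every small $a\in\mathbb R^n$. As $a\to0$, the functions $\psi(u_a)$ converge uniformly and have bounded Lipschitz norms. Hence $-\Delta u_a+\psi(u_a)\to f$ in $C^\alpha$. □

### 6.2. Viscous Hamilton–Jacobi equations

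Let $m=n$ and consider

$$-\Delta y+\psi(\nabla y)=f\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega .\tag{6.3}$$

No convexity of $\psi$ is assumed. Newton's method determines $y_{j+1}$, with boundary values $g$, from

$$-\Delta y_{j+1}+\psi(\nabla y_j)+d_j\cdot\nabla(y_{j+1}-y_j)=f,\qquad d_j\in\mathcal D(\nabla y_j).$$

**THEOREM 6.6.** *Let $f$ be Lipschitz and $g$ smooth. Let $\bar y\in C^2(\bar\Omega)$ solve (6.3), and suppose that $\det D^2\bar y\ne0$ on $\bar\Omega$. If $\|y_0-\bar y\|_{2,p}$ is sufficiently small, then $y_j\to\bar y$ in $W^{2,p}$ with r-order at least $\vartheta_*=(1+\sqrt5)/2$.*

*Proof.* The gradients $u_j=\nabla y_j$ are the iterates of Algorithm 5.2 with $K=\nabla S$. Since $\Delta\bar y$ is Lipschitz, $\bar u=\nabla\bar y$ belongs to $W^{2,s}$ for all $s<\infty$. Thus $\bar u$ has type $1$, with any $s\ge p$ in place of $p$. Lemma 6.1 and Theorem 5.3(b) give $\|e_j\|_\infty\to0$.

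The second estimate in (5.3) used only $|R_j|\le2L\|e_j\|_\infty$ and $|d_j|\le L$. It therefore holds for every finite $s\ge p$, and $e_j\to0$ in $W^{1,s}$. Applied to a tail of the sequence, Theorem 5.3(b) gives the order $\vartheta$ with $\vartheta^2=\vartheta+1-n/s$. Let $s\to\infty$. □

## 7. Illustrations

We first show that some nondegeneracy is needed. We then prove that the orders $1+1/k$, $4/3$, and $\vartheta_*$ are attained by actual Newton sequences.

**EXAMPLE 7.1** (The hypothesis on $f$ cannot be dropped). In (6.1), take $f=g=0$ and $\psi(t)=t(2+\sin\log|t|)$. This function is increasing and Lipschitz, and $\bar u=0$. Let $u\in W^{1,p}_0(\Omega)$ be positive, and let $N(u)$ be its Newton iterate. The residual $-u\cos\log u$ is not identically zero, so $N(u)\ne0$. For $\lambda=\exp(-2\pi)$ we have $N(\lambda^iu)=\lambda^iN(u)$. Hence no estimate $\|N(u)\|_{1,p}=o(\|u\|_{1,p})$ holds.

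**EXAMPLE 7.2** (Sharpness of $1+1/k$ and $4/3$). Let $\Omega=(-1,1)$, $\psi(t)=\max\{0,t\}$, and $\bar u=-x^k$, and define $f$ and $g$ by (6.1). The function $\bar u$ has type $k$. For $k=3$ we have $f=6x+\max\{0,-x^3\}$ and $f'\ge3$, so the hypotheses of Theorem 6.3 hold.

Start from $e_0=\varepsilon(1-x^2)$ with small $\varepsilon>0$. By Theorem 5.3, all errors are small and tend to zero. They satisfy

$$-e_{j+1}''+d_je_{j+1}=-R_j,\qquad e_{j+1}(\pm1)=0 .$$

The function $-R_j$ is nonnegative and vanishes outside $\{|\bar u|\le|e_j|\}\subset[-\frac12,\frac12]$. It equals $x^k$ where $0<x^k<e_j$.

Put $r_j=\|R_j\|_1$, so that $r_0>0$. The Green function of $-\partial_x^2+d_j$ lies between those of $-\partial_x^2+1$ and $-\partial_x^2$. Hence $e_{j+1}\ge cr_j$ on $[-\frac12,\frac12]$ and $\|e_{j+1}\|_\infty\le Cr_j$. The equation then gives $\|e_{j+1}\|_{1,\infty}\le Cr_j$. Moreover,

$$r_{j+1}\ge\int_0^{(cr_j)^{1/k}}x^k\,dx=c'r_j^{1+1/k}.$$

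It follows that $\|e_{j+1}\|_{1,p}\ge c''\|e_j\|_{1,p}^{1+1/k}>0$ for all $j\ge1$.

The next result shows that the two-step recursion in the proof of Theorem 5.3(b) really occurs. Oscillations of $\psi'$ enter the derivative of one iterate and resonate with $\psi'$ in the following step.

**THEOREM 7.3** (Sharpness of the golden ratio). *Let $\Omega=(0,1)$ and $\bar y=x^2/2$. There is a Lipschitz function $\psi\in C^1(\mathbb R)$ such that problem (6.3), with $f=\psi-1$ and $g=\bar y$, has a Newton sequence $y_j\to\bar y$ in $C^2[0,1]$ that satisfies*

$$\exp(-C\vartheta_*^j)\le\|y_j'-\bar y'\|_\infty\le\exp(-c\,\vartheta_*^j),\qquad j\ge1,$$

*with constants $c,C>0$.*

*Proof.* For $\psi\in C^1$, the errors $e_j=y_j'-\bar y'$ have mean zero and satisfy

$$e_{j+1}'=d_je_{j+1}+R_j,\qquad d_j=\psi'(x+e_j),\quad R_j=\psi(x+e_j)-\psi(x)-d_je_j .\tag{7.1}$$

Let $P'=\psi$ and $Q_j=P(x+e_j)-P(x)-\psi(x+e_j)e_j$. Differentiation shows that

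$$R_j=Q_j'+\psi'(x+e_j)\,e_je_j',\qquad |Q_j|\le\tfrac12\|\psi'\|_\infty e_j^2 .\tag{7.2}$$

For fixed $e_j$, this identity is linear in $\psi$.

*Step 1: A family of functions $\psi$.* Fix disjoint closed intervals $I_0,I_1,I_2\subset[\frac14,\frac34]$, points $x_i\in I_i$, and nonzero smooth functions $0\le\chi_i\le1$ supported in $I_i$. The indices of $I_i$, $x_i$, and $\chi_i$ are read modulo $3$. Fix $\kappa\in(0,1)$ such that $\int\chi_i^2\cos^2(2\pi x/\tau)\,dx\ge\kappa$ for all $i$ and all small $\tau>0$.

Let $\varepsilon>0$ be small and $a_i=\varepsilon^{i+3}$. For a sequence $\sigma=(\sigma_j)_{j\ge1}$ in $\Sigma=[\kappa/25,6]^{\mathbb N}$, define

$$\tau_0=\varepsilon^8,\qquad\tau_1=\varepsilon^{12},\qquad\omega_j=a_{j-1}^2\tau_{j-1}\tau_j,\qquad\tau_{j+1}=\sigma_j\omega_j\quad(j\ge1).$$

Then $\tau_j\le a_j\tau_{j-1}$ for all $j\ge1$. Put

$$c_i(x)=\chi_i(x)\cos(2\pi x/\tau_i),\qquad\psi_i(t)=a_i\int_0^tc_i\,dx,\qquad\psi=\sum_{i\ge0}\psi_i .$$

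We have $\psi\in C^1$ and $|\psi'|\le\varepsilon$. In Steps 2–4, the constants in $O(\cdot)$ are independent of $j$, $\sigma$, and $\varepsilon$.

*Step 2: The starting point and the choice of $\sigma$.* Fix $h\in C^1[0,1]$ with mean zero, $|h|\le4$, and $h=1$ on $[\frac14,\frac34]$. We start the iteration at index one, with

$$e_1=\tau_1h+\tau_0\Big(\psi_0-\int_0^1\psi_0\,dx\Big),\qquad y_1=\bar y+\int_0^xe_1\,dt .$$

Give $\Sigma$ the product topology. By uniform convergence of the series, $\psi'$ depends continuously on $\sigma$ in the maximum norm. By (7.1), so does each $e_j$.

Let $T(\sigma)_j$ be the projection of $|e_{j+1}(x_{j+1})|/\omega_j$ onto $[\kappa/25,6]$. Then $T$ is a continuous self-map of the compact convex set $\Sigma$. By the Schauder–Tychonoff theorem it has a fixed point $\sigma$, which we use from now on.

We claim that, for all $j\ge1$:

(i) $\|e_j\|_\infty\le5\tau_j$, and $|e_j|\ge\tau_j/5$ on $I_{j-1}$;

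(ii) $\big||e_j|-\tau_j\big|\le\varepsilon^{1/2}\tau_j$ on $I_j$;

(iii) $\|e_j'\mp a_{j-1}\tau_{j-1}c_{j-1}\|_\infty\le\varepsilon^{1/4}a_{j-1}\tau_{j-1}$ for one of the two signs.

For $j=1$, this follows from $\|\psi_0\|_\infty=O(a_0\tau_0)$ and $\tau_1=\varepsilon a_0\tau_0$. Assume the claim for some $j$. The contribution of $\psi_i$ to $R_j$ is

$$R_{j,i}=a_ie_j\int_0^1\big(c_i(x+te_j)-c_i(x+e_j)\big)\,dt=O\big(a_i\tau_j\min\{1,\tau_j/\tau_i\}\big).\tag{7.3}$$

The numbers $a_i/\tau_i$ at least double with each index, so their partial sums are at most twice their last terms.

*Step 3: Properties (i) and (ii) for $j+1$.* If $j\ge2$, then (7.3) gives

$$\sum_{i\le j-2}|R_{j,i}|=O(a_{j-2}\tau_j^2/\tau_{j-2})=O(a_{j-2}^3\tau_{j-1}\tau_j)=O(\varepsilon\omega_j).$$

For $j=1$ this sum is empty. To $\sum_{i\ge j-1}\psi_i$ we apply (7.2). The corresponding function $Q_j$ is $O(a_{j-1}\tau_j^2)=O(\varepsilon\omega_j)$. Also,

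$$\sum_{i\ge j-1}\psi_i'(x+e_j)=a_{j-1}\big(c_{j-1}(x)+O(\varepsilon)\big),\qquad|e_je_j'|\le10a_{j-1}\tau_{j-1}\tau_j .$$

Let $G$ be the primitive of $a_{j-1}c_{j-1}e_je_j'$ with mean zero. We have shown that

$$\int_0^xR_j\,dt=G(x)-G(0)+O(\varepsilon\omega_j),\qquad G=O(\omega_j).$$

Integrate (7.1), and use that $|d_j|\le\varepsilon$ and that $e_{j+1}$ has mean zero. This gives first $e_{j+1}=O(\omega_j)$ and then

$$\|e_{j+1}-G\|_\infty=O(\varepsilon\omega_j).\tag{7.4}$$

By (iii), $G=\tilde G+O(\varepsilon^{1/4}\omega_j)$, where $\tilde G$ is the primitive of $\pm a_{j-1}^2\tau_{j-1}c_{j-1}^2e_j$ with mean zero. By (i), the function $\tilde G$ is monotone, and its total variation $H$ lies in $[\kappa\omega_j/5,\,5\omega_j]$. It is constant on each side of $I_{j-1}\subset[\frac14,\frac34]$. Since its mean is zero, $|\tilde G|\le H$ everywhere and $|\tilde G|\ge H/4$ outside $I_{j-1}$. Consequently,

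$$\|e_{j+1}\|_\infty\le\big(1+O(\varepsilon^{1/4})\big)H,\qquad |e_{j+1}|\ge\big(\tfrac14-O(\varepsilon^{1/4})\big)H\quad\text{on }I_j\cup I_{j+1}.\tag{7.5}$$

For small $\varepsilon$, the quotient $|e_{j+1}(x_{j+1})|/\omega_j$ therefore lies in $[\kappa/25,6]$. The fixed point property gives $\tau_{j+1}=|e_{j+1}(x_{j+1})|$, and (7.5) yields (i) for $j+1$. Since $G$ is constant on $I_{j+1}$, (7.4) shows that $e_{j+1}$ varies there by $O(\varepsilon\tau_{j+1})$. This proves (ii) for $j+1$.

*Step 4: Property (iii) for $j+1$.* By (7.3) and $\tau_i\le a_i\tau_{i-1}$,

$$|d_je_{j+1}|+\sum_{i\ne j}|R_{j,i}|=O\big(\tau_{j+1}+a_{j-1}\tau_j^2/\tau_{j-1}+a_{j+1}\tau_j\big)=O(\varepsilon a_j\tau_j).$$

In $R_{j,j}$ we may freeze the factor $\chi_j$ at $x$, with an error of $O(a_j\tau_j^2)$. On the support of $\chi_j$, property (ii) says that $e_j$ is one period $\pm\tau_j$ of the cosine, with a fixed sign and with relative error at most $\varepsilon^{1/2}$. The cosine has mean zero over a period. Hence (7.1) and (7.3) give

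$$e_{j+1}'=\mp a_j\tau_j\big(c_j+O(\varepsilon^{1/2})\big).$$

This proves (iii) for $j+1$ and completes the induction.

*Step 5: The rate.* The numbers $\ell_j=\log(1/\tau_j)$ satisfy

$$0\le\ell_{j+1}-\ell_j-\ell_{j-1}\le C_\varepsilon\,j .$$

Thus $\ell_j$ lies between two positive multiples of $\vartheta_*^j$. By (i), $\tau_j/5\le\|e_j\|_\infty\le5\tau_j$, which gives the stated bounds. By (iii), $\|e_j'\|_\infty\to0$, so $y_j\to\bar y$ in $C^2[0,1]$. □

Every tail of this sequence is again a Newton sequence. The order in Theorem 6.6 therefore cannot be raised by starting closer to the solution.

## 8. Conclusions and future work

At a function of finite type, a superposition operator is semismooth of positive order into a negative Sobolev space for every Lipschitz $\psi$. The resulting Newton order depends on how much the equation smooths. A gain of two derivatives gives the sharp q-order $1+1/k$. At solutions of type one, a gain of one derivative gives the sharp r-order $(1+\sqrt5)/2$.

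We do not claim that Theorem 4.1(b) is sharp, nor Theorem 5.3(b) for $\beta<1$. All results concern the iteration in function space. A quadrature rule samples $\psi$ at finitely many values and may destroy the cancellation in Lemma 4.2, so it remains to determine which discretizations preserve these orders uniformly in $\psi$.

## References

[1] E. Acerbi and N. Fusco, *An approximation lemma for $W^{1,p}$ functions*, in Material Instabilities in Continuum Mechanics, Oxford University Press, 1988, pp. 1–5.

[2] J. Berry, O. Ley, and F. J. Silva, *A nonsmooth extension of the Brezzi–Rappaz–Raviart approximation theorem via metric regularity techniques and applications to nonlinear PDEs*, arXiv:2507.05774, 2025.

[3] V. I. Bogachev, E. D. Kosov, and G. I. Zelenov, *Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality*, Trans. Amer. Math. Soc., 370 (2018), pp. 4401–4432.

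[4] M. Brokate and F. Colonius, *Linearizing equations with state-dependent delays*, Appl. Math. Optim., 21 (1990), pp. 45–52.

[5] A. Carbery, M. Christ, and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., 12 (1999), pp. 981–1015.

[6] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016), pp. 2323–2366.

[7] X. Chen, Z. Nashed, and L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal., 38 (2000), pp. 1200–1216.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[10] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang, *Newton's method and policy iterations for viscous Hamilton–Jacobi equations*, arXiv:2611.15678, 2026.

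[11] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[12] M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in PDE constrained optimization with control constraints*, arXiv:0912.0488, 2009.

[13] B. Kummer, *Newton's method for nondifferentiable functions*, in Advances in Mathematical Optimization, Akademie-Verlag, 1988, pp. 114–125.

[14] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

[15] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, Report TR00-11, Rice University, 2000.

[16] D. Wachsmuth and G. Wachsmuth, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829, 2025.
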